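\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Cost}{\mathfrak C}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Holes that cost nothing in the observability of\\ diffusion equations in $\mathbb R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a diffusion equation in $\R^N$ with time-independent, symmetric, uniformly elliptic Lipschitz coefficients, observation of the whole space during $(0,T)$ gives the observability constant $1/T$. We prove that removing a measurable set $K$ from the observation leaves this constant exactly unchanged, for all large $T$, if and only if the trace inequality $\int_Kf^2\le C\int|\nabla f|^2$ holds. This is true for every set of finite measure when $N\ge3$, and for no set of positive measure when $N\le2$. More generally, when $K$ has small density at the scale $\sqrt T$, we bound the extra cost from both sides by the ground state energy of a Schr\"odinger operator. When $N\geq3$ and $|K|<\infty$, the constant $1/T$ remains valid in short time on a subspace of codimension $O(T^{-N})$, and this order is attained by balls.
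\end{abstract}

\section{Introduction}
Let $N\ge1$. This paper concerns real-valued solutions of
\begin{equation}\label{eq}
\begin{cases}
\partial_tu-\dv(A(x)\nabla u)=0&\text{in }\R^N\times(0,\infty),\\
u(\cdot,0)=u_0\in L^2(\R^N).
\end{cases}
\end{equation}
The matrix $A=(a_{jk})$ is symmetric, and there are $\lambda\ge1$ and $L\ge0$ such that
\[
\lambda^{-1}|\xi|^2\le A(x)\xi\cdot\xi\le\lambda|\xi|^2,\qquad |a_{jk}(x)-a_{jk}(y)|\le L|x-y|\qquad(x,y,\xi\in\R^N).
\]
The solution is $u(t)=e^{-tH}u_0$, where $H$ is the self-adjoint operator associated with the form $\E(f)=\int A\nabla f\cdot\nabla f\,dx$ on $H^1(\R^N)$.

Throughout, $K\subset\R^N$ is a measurable set with $|K|>0$, called the \emph{hole}, and $\omega=\R^N\setminus K$ is the observation set. Let $\Cost(T)\in(0,\infty]$ be the least constant such that every solution satisfies
\begin{equation}\label{obs}
\int_{\R^N}|u(x,T)|^2dx\le\Cost(T)\int_0^T\!\!\int_\omega|u(x,t)|^2dx\,dt.
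\end{equation}
If the whole space is observed, the least constant is $1/T$, because the spectrum of $H$ begins at $0$. Hence $\Cost(T)\ge1/T$ for every hole.

Finiteness of $\Cost(T)$ is well understood. For the heat equation, bounded holes were treated in \cite{CMZ}, and $\Cost(T)$ is finite exactly when $\omega$ is thick \cite{EV,WWZZ}. Lipschitz coefficients were reached in \cite{BM,DYZ}, using the propagation of smallness of Logunov and Malinnikova \cite{LM}. Work on the size of observability constants has concentrated on their exponential growth as $T\to0$; see \cite{Mi04,LL,BHT} and the references there. The closest estimates valid for all $T$ are those of Naki\'c, T\"aufer, Tautenhahn and Veseli\'c \cite{NTTV}. For the heat equation and sets of a given density in all cubes of side $\rho$, they have the form
\[
T^{-1}\le \Cost(T)\le CT^{-1}e^{C\rho^2/T},
\]
which leaves a constant factor undetermined however large $T$ is. For equation \eqref{eq}, Duan and Zhang \cite{DZ} considered
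\begin{equation}\label{lattice}
\omega^\sigma=\bigcup_{k\in\mathbb Z^N}B_r(a_\sigma k),\qquad a_\sigma=\frac{2r+\sigma}{\sqrt N},
\end{equation}
whose complement is a periodic array of holes of size about $\sigma$. They showed that, for any $\varepsilon>0$, a suitable $\sigma>0$ gives $\Cost(T)\le Ce^{\varepsilon/T}$ for $0<T<1$.

Thus an unbounded hole can be made cheap. We ask whether a hole can be \emph{free}: can $\Cost(T)$ equal $1/T$ exactly, and for which $K$? We have not found this question in the literature. We answer it for all measurable sets.

We need some notation. We write $B_r(x)$ for the open ball of radius $r$ and center $x$, and $B_r=B_r(0)$. The norm and inner product of $L^2(F)$ are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$, with no subscript when $F=\R^N$. The extra cost of the hole is measured by
\[
\delta(T):=1-\frac1{T\,\Cost(T)}\in[0,1].
\]
The largest density of $K$ at the diffusion scale, and the largest scale at which $K$ can fill half of a ball, are
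\[
\eta(T):=\sup_{x\in\R^N}\frac{|K\cap B_{\sqrt T}(x)|}{|B_{\sqrt T}|},\qquad
\ell:=\sup\{r>0:\eta(r^2)>1/2\}\in(0,\infty].
\]
Finally, with suprema over $f\in H^1(\R^N)\setminus\{0\}$, set
\[
\Lambda(s):=\sup_f\frac{\|f\|_K^2-s\,\E(f)}{\|f\|^2}=-\inf\operatorname{spec}(sH-\mathbf 1_K),\qquad
M:=\sup_f\frac{\|f\|_K^2}{\E(f)}\in(0,\infty].
\]
The function $\Lambda:(0,\infty)\to[0,1]$ is nonincreasing, and $\Lambda(s)=0$ if and only if $s\ge M$.

The first theorem compares the extra cost with the ground state energy of $TH-\mathbf 1_K$.

\begin{Theorem}\label{T1}
\emph{(i)} For every $T>0$ we have $\delta(T)\ge\Lambda(T)$.

\emph{(ii)} Let $b>0$. There are $\eta_0,C_0>0$, depending only on $N,\lambda,b$ and satisfying $C_0\eta_0^{1/(N+2)}\le1/2$, such that, if $\eta(T)\le\eta_0$ and $L\ell\le b$, then
\begin{equation}\label{main}
\delta(T)\le(1+C_0\varepsilon)\,\Lambda\big((1-C_0\varepsilon)T\big),\qquad \varepsilon:=\eta(T)^{\frac1{N+2}}.
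\end{equation}
\end{Theorem}

There is no additive error in \eqref{main}. It therefore detects extra costs that are exponentially small or zero, and this answers the question above.

\begin{Theorem}\label{T2}
There is a $T>0$ with $\Cost(T)=1/T$ if and only if $M<\infty$. In that case there is a $T_*>0$ such that
\[
\Cost(T)>\frac1T\quad\text{for }0<T<T_*,\qquad\Cost(T)=\frac1T\quad\text{for }T\ge T_*.
\]
Moreover, for any $b>0$ with $L\sqrt M\le b$,
\begin{equation}\label{threshold}
M\le T_*\le\Big(1+C\eta(M)^{\frac1{N+2}}\Big)M\le (1+C)M,\qquad C=C(N,\lambda,b).
\end{equation}
\end{Theorem}

\begin{Remark}\label{R1}
If $N\le2$, then $M=\infty$, since a function can equal $1$ on a given ball and have arbitrarily small energy. So no hole is free. If $N\ge3$, Maz'ya's criterion \cite[Chapter 2]{Ma} gives
\[
\lambda^{-1}\Gamma\le M\le4\lambda\Gamma,\qquad\Gamma:=\sup_F\frac{|K\cap F|}{\operatorname{cap}F}.
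\]
Here $F$ runs over compact sets of positive capacity, and $\operatorname{cap}F=\inf\{\|\nabla f\|^2:f\in C_c^\infty,\ f\ge1\text{ on }F\}$. Thus the class of free holes does not depend on $A$. By Sobolev's inequality, $M\le C(N,\lambda)|K|^{2/N}$, so this class contains every set of finite measure, even a dense open one. Remark \ref{Hardy} gives free holes of infinite measure for which $T_*/M$ is arbitrarily close to $1$.
\end{Remark}

\begin{Remark}
Lipschitz continuity cannot be replaced by H\"older continuity in Theorem \ref{T2}. For $N\ge3$, Filonov \cite{Fi} constructed uniformly elliptic H\"older coefficients with a compactly supported eigenfunction. A ball $K$ containing its support has $M<\infty$, but $\Cost(T)=\infty$ for all $T$.
\end{Remark}

The next theorem describes what remains true before the threshold time. Let $n(T)$ be the least codimension of a closed subspace of initial data on which \eqref{obs} holds with the constant $1/T$.

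\begin{Theorem}\label{T3}
Let $N\ge3$, $|K|<\infty$, and $L\ell\le b$ with $b>0$. Then
\[
n(T)\le C(N,\lambda,b)\,|K|\left(\frac1{T^{N/2}}+\frac{\ell^N}{T^N}\right)\qquad\text{for all }T>0.
\]
If $K$ contains a ball of radius $R$, then $n(T)\ge c(R^2/T)^N$ for $0<T\le cR^2$, where $c=c(N,\lambda)>0$.
\end{Theorem}

Here $\ell^N\le2|K|/|B_1|$. So for a ball, $n(T)$ has the exact order $T^{-N}$ as $T\to0$. This is the square of the Weyl order $T^{-N/2}$ of the number of negative eigenvalues of $TH-\mathbf 1_K$.

We record three consequences. The first is the statement for controls.

\begin{Corollary}\label{C1}
Let $M<\infty$ and $T\ge T_*$. For every $y_0\in L^2(\R^N)$ there is a control $F$, vanishing on $K\times(0,T)$, with
\[
\|F\|_{L^2(\R^N\times(0,T))}\le T^{-1/2}\|y_0\|,
\]
such that the solution of $\partial_ty+Hy=F$, $y(0)=y_0$, satisfies $y(T)=0$. If $N\ge3$ and $|K|<\infty$, the same holds for every $T>0$ and all $y_0$ in a closed subspace of codimension at most $n(T)$.
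\end{Corollary}

The second gives the price of a hole in low dimensions.

\begin{Corollary}\label{C2}
Let $A$ be the identity and let $K$ be bounded. As $T\to\infty$,
\[
T\,\Cost(T)-1=\begin{cases}(1+o(1))\,|K|^2/(4T),&N=1,\\[2pt]
\exp\big(-(4\pi+o(1))\,T/|K|\big),&N=2.\end{cases}
\]
\end{Corollary}

The third concerns the sets of \cite{DZ}.

\begin{Corollary}\label{C3}
Fix $A$ and $r>0$, and let $\omega=\omega^\sigma$ be given by \eqref{lattice}. For each fixed $T>0$,
\begin{equation}\label{lat1}
\Cost(T)=\frac1T\left[1+\frac{1+o(1)}{N!}\Big(\frac{N\sigma}{2r}\Big)^N\right]\qquad\text{as }\sigma\to0.
\end{equation}
Moreover, there are $c,C>0$, depending only on $N,\lambda,Lr$, such that
\begin{equation}\label{lat2}
cT^{-1}e^{c\sigma^2/T}\le\Cost(T)\le CT^{-1}e^{C\sigma^2/T}\qquad\text{for }0<\sigma\le cr,\ T>0.
\end{equation}
\end{Corollary}

\begin{Remark}
The dependence of $\sigma$ and $C$ on $\varepsilon$ is left open in \cite[Remark 1.1]{DZ}. For their observability inequality and small $\varepsilon$, \eqref{lat2} shows that $\sigma$ can be taken of order $\sqrt\varepsilon$, with a prefactor of order $1/\varepsilon$, and that this order of $\sigma$ is optimal. We regard \eqref{lat2} as a by-product: its upper bound can also be obtained by rescaling \cite{BM} and applying \cite{NTTV}, and its lower bound is of the type proved in \cite{Mi04}.
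\end{Remark}

The proofs start from the energy identity
\[
\int_0^T\|u\|_\omega^2\,dt-T\|u(T)\|^2=\int_0^T\big(2t\,\E(u)-\|u\|_K^2\big)\,dt .
\]
For $t\ge M/2$, dissipation pays for the unobserved mass. The difficulty is the initial layer, in which that mass is not bounded by the observation at all. We split $u$ into low and high frequencies and estimate only their interaction on $K$. An integration by parts moves this interaction to the region $t\approx d(x)^2$, where $d(x)$ is the local size of the hole. There we use an observability inequality with the weight $e^{-ad(x)^2/t}$ (Lemma \ref{weighted}). Its proof combines the elliptic lifting used in \cite{BM,DYZ,DZ} with a continuous, space-dependent form of the telescoping argument of \cite{Mi10,PW}. Thickness at a variable scale has been used before for Hermite expansions \cite{MPS}. Part (i) of Theorem \ref{T1} is a necessary condition of Hautus type, in the spirit of \cite{DM}.

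Section \ref{S2} collects auxiliary lemmas. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}, and the corollaries in Section \ref{S6}.

\section{Auxiliary lemmas}\label{S2}
We write $\Ob_T(u)=\int_0^T\|u(t)\|_\omega^2\,dt$ and $\Ob=\Ob_1$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $N,\lambda,b$.

Parabolic rescaling by $\sqrt T$ replaces $T,L,\ell,|K|$ by $1,L\sqrt T,\ell/\sqrt T,|K|T^{-N/2}$. It turns $\delta(T),\eta(T),\Lambda(sT),n(T)$ into $\delta(1),\eta(1),\Lambda(s),n(1)$, and it preserves $\lambda$ and $L\ell$. We may therefore take $T=1$ when convenient.

For $r\ge\rho$, Fubini's theorem gives $|K\cap B_r(x)|\,|B_\rho|\le\int_{B_{2r}(x)}|K\cap B_\rho(y)|\,dy$. For $r\le\rho$ we have $\eta(r^2)\le(\rho/r)^N\eta(\rho^2)$. Consequently,
\begin{equation}\label{eta}
\eta(T')\le2^N\eta(T)\ \text{ for }T'\ge T,\qquad \ell\le(2\eta(T))^{1/N}\sqrt T\ \text{ if }\eta(T)\le2^{-N-1}.
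\end{equation}

The first lemma lists classical facts. Its constants depend only on $N$ and $\lambda$.

\begin{Lemma}\label{classical}
Let $U\subset\R^N$ be open with $|U|<\infty$.
\begin{itemize}
\item[(a)] The kernel of $e^{-tH}$ is symmetric, $0\le p_t(x,y)\le Ct^{-N/2}e^{-c|x-y|^2/t}$, and $\int p_t(x,y)\,dy\le1$.
\item[(b)] We have $\|\cos(s\sqrt H)f\|_{B_R}\le\|f\|_{B_{R+\sqrt\lambda|s|}}$. For measurable sets $F,F'$, we have $\|\mathbf 1_Fe^{-tH}\mathbf 1_{F'}\|\le e^{-\operatorname{dist}(F,F')^2/(4\lambda t)}$.
\item[(c)] The Hilbert--Schmidt norm satisfies $\|\mathbf 1_Ue^{-H}\|_{HS}^2\le C|U|$. The Dirichlet realization $H_U$ on $U$ has discrete spectrum, with at most $C|U|\mu^{N/2}$ eigenvalues in $[0,\mu]$.
\item[(d)] If $N\ge3$ and $\beta>0$, the negative spectral subspace of $H-\beta\mathbf 1_U$ has dimension at most $C\beta^{N/2}|U|$.
\end{itemize}
\end{Lemma}

Part (a) is Aronson's bound \cite{Ar}. Part (b) is finite speed of propagation and the Davies--Gaffney estimate; see \cite{Sik}. Part (c) follows from (a), since domain monotonicity gives $\operatorname{tr}e^{-tH_U}\le C|U|t^{-N/2}$. Part (d) is the Cwikel--Lieb--Rozenblum inequality \cite[Theorem XIII.12]{RS}, combined with ellipticity.

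The second lemma is \cite[Theorem 5.1]{LM} in $\R^{N+1}$, applied to a set of $N$-dimensional Hausdorff content at least $1/4$. Put $Z_R=B_R\times(-R,R)$.

\begin{Lemma}\label{LM}
Suppose $L\le2b$. There are $C>0$ and $\theta\in(0,1)$, depending only on $N,\lambda,b$, with the following property. If $\dv_x(A\nabla_xW)+W_{yy}=0$ in $Z_4$, and $F\subset B_1$ satisfies $|F|\ge|B_1|/4$, then
\[
|\nabla W(0,0)|\le C\Big(\sup_{F\times\{0\}}|\nabla W|\Big)^\theta\Big(\sup_{Z_3}|\nabla W|\Big)^{1-\theta}.
\]
\end{Lemma}

We deduce an interpolation inequality in which the datum carries a Gaussian weight.

\begin{Lemma}\label{local}
Let $0<\tau\le\rho^2$, $L\rho\le2b$, and $|\omega\cap B_\rho(x)|\ge|B_\rho|/2$. For $f\in L^2(\R^N)$, the continuous function $h=e^{-\tau H}f$ satisfies
\[
h(x)^2\le e^{C\rho^2/\tau}\Big(\rho^{-N}\|h\|^2_{\omega\cap B_\rho(x)}\Big)^\theta\Big(\rho^{-N}\int e^{-\frac{|x-x'|^2}{8\lambda\tau}}f(x')^2\,dx'\Big)^{1-\theta}.
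\]
\end{Lemma}

\begin{proof}
By translation and scaling, assume $x=0$ and $\rho=1$. Denote the last integral by $G^2$. The function $W(\cdot,y)=H^{-1/2}\sinh(y\sqrt H)h$ solves the equation of Lemma \ref{LM} in $\R^{N+1}$. It is $C^1$ by elliptic regularity, and $\nabla W(\cdot,0)=(0,h)$. The spectral theorem gives the transmutation formula (used in a similar way in \cite{BHT})
\[
W_y(\cdot,y)=\cosh(y\sqrt H)e^{-\tau H}f=\frac1{\sqrt{4\pi\tau}}\int_\R e^{-\frac{(s-iy)^2}{4\tau}}\cos(s\sqrt H)f\,ds.
\]
By Lemma \ref{classical}(b),
\[
\|\cos(s\sqrt H)f\|_{B_4}\le e^{\frac{(4+\sqrt\lambda|s|)^2}{16\lambda\tau}}G\le e^{\frac2\tau+\frac{s^2}{8\tau}}G.
\]
Hence $\|W_y(\cdot,y)\|_{B_4}\le\sqrt2\,e^{6/\tau}G$ for $|y|\le4$. Since $W(\cdot,0)=0$, the interior gradient estimate yields
\[
\sup_{Z_3}|\nabla W|\le C\|W\|_{L^2(Z_4)}\le Ce^{6/\tau}G.
\]
By Chebyshev's inequality, $h^2\le4|B_1|^{-1}\|h\|^2_{\omega\cap B_1}$ on a set $F\subset\omega\cap B_1$ with $|F|\ge|B_1|/4$. Now apply Lemma \ref{LM}. Multiplicative constants are absorbed by $e^{C/\tau}$, because $\tau\le1$.
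\end{proof}

We now define the local size of the hole. Assume $\ell<\infty$. Call a ball $B$ \emph{heavy} if $|K\cap B|>|B|/2$. For $\kappa\in(0,1/2]$, set
\begin{equation}\label{d}
d(x):=\sup_{B_r(y)\text{ heavy}}\big(r-\kappa|x-y|\big)_+,\qquad U:=\{d>0\}.
\end{equation}

\begin{Lemma}\label{size}
The function $d$ is $\kappa$-Lipschitz, and $0\le d\le\ell$. If $r>d(x)$, then $|\omega\cap B_r(x)|\ge|B_r|/2$. The open set $U$ contains almost every point of $K$. With $C=C(N,\lambda,\kappa)$,
\begin{equation}\label{U}
|U|\le C|K|,\qquad\|f\|_U^2\le C\big(\|f\|_K^2+\ell^2\E(f)\big)\quad\text{for }f\in H^1(\R^N).
\end{equation}
\end{Lemma}

\begin{proof}
The assertions before \eqref{U} follow from the definition and Lebesgue's density theorem. Let $f^*$ denote the Hardy--Littlewood maximal function of $f$. Each $x\in U$ lies in $B'=B_{r/\kappa}(y)$ for some heavy ball $B_r(y)$. The set $S=K\cap B_r(y)$ satisfies $|S|\ge\kappa^N|B'|/2$. Thus $(\mathbf 1_K)^*\ge c$ on $U$, and the weak $(1,1)$ inequality gives $|U|\le C|K|$.

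For $f\in C_c^\infty$, let $f_S$ be its mean over $S$. The potential estimate \cite[Lemma 7.16]{GT} gives
\[
|f(x)|\le|f_S|+C\int_{B'}\frac{|\nabla f(x')|}{|x-x'|^{N-1}}\,dx'\le C(\mathbf 1_Kf)^*(x)+C\ell\,|\nabla f|^*(x).
\]
The maximal theorem in $L^2$ and density complete the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}
We first prove the weighted observability inequality. Its weight equals $1$ outside $U$, and its constant does not depend on $T$.

\begin{Lemma}\label{weighted}
There are $\kappa\in(0,1/2]$ and $a,C>0$, depending only on $N,\lambda,b$, such that the following holds. If $\ell<\infty$, $L\ell\le b$, and $d$ is given by \eqref{d}, then, for every $T>0$ and every solution $u$ of \eqref{eq},
\begin{equation}\label{W}
T\int e^{-ad^2/T}u(T)^2\,dx+\int_0^T\!\!\int e^{-ad^2/t}\big(u^2+t|\nabla u|^2\big)\,dx\,dt\le C\,\Ob_T(u).
\end{equation}
\end{Lemma}

\begin{proof}
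Set $\rho(x,t)=(d(x)^2+t)^{1/2}$ and $m=\rho^2/t\ge1$. We first show that, for suitable $a_0$ and $\kappa$,
\begin{equation}\label{I}
I:=\int_0^T\!\!\int e^{-a_0m}u^2\,dx\,dt\le C\,\Ob_T(u).
\end{equation}

\emph{Step 1: the case $T\le\ell^2$.} Put $\beta=\theta/2$ and $s=(1-\beta)t$. For $0<t\le T$ we have $d(x)<\rho\le2\ell$, so Lemma \ref{local} applies with $\tau=\beta t$ and $f=u(s)$. It gives $u(x,t)^2\le e^{C_1m}J^\theta G^{1-\theta}$, where $C_1$ does not depend on $\kappa$, and
\[
J(x,t)=\rho^{-N}\|u(t)\|^2_{\omega\cap B_\rho(x)},\qquad G(x,t)=t^{-N/2}\int e^{-\frac{|x-y|^2}{8\lambda t}}u(y,s)^2\,dy.
\]
By Young's inequality,
\begin{equation}\label{young}
e^{-a_0m}u^2\le J+e^{-a_1m}G,\qquad a_1:=\frac{a_0-C_1}{1-\theta}.
\end{equation}
Let $q=(1+\beta)/(1-\beta)$, and note that $q<1/(1-\theta)$. Since
\[
d(y)^2\le(1+\beta)d(x)^2+(1+\beta^{-1})\kappa^2|x-y|^2,
\]
we have
\begin{equation}\label{slow}
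m(y,s)\le q\,m(x,t)+\frac{q\kappa^2}{\beta}\,\frac{|x-y|^2}t.
\end{equation}
The number $p=a_1-qa_0$ tends to $+\infty$ with $a_0$. Fix first $a_0$, and then $\kappa$, so that
\[
p>0,\qquad e^{-p}(16\pi\lambda)^{N/2}\le\frac{1-\beta}2,\qquad\frac{a_0q\kappa^2}\beta\le\frac1{16\lambda}.
\]
Then \eqref{slow} and $m\ge1$ give
\[
e^{-a_1m(x,t)}G(x,t)\le e^{-p}t^{-N/2}\int e^{-\frac{|x-y|^2}{16\lambda t}}e^{-a_0m(y,s)}u(y,s)^2\,dy.
\]
Integrating in $x$, and then in $t$, we obtain $\int_0^T\!\int e^{-a_1m}G\le I/2$.

The function $\rho(\cdot,t)$ is $\frac12$-Lipschitz. Hence $|x-y|<\rho(x,t)$ implies $\frac23\rho(y,t)\le\rho(x,t)\le2\rho(y,t)$. Fubini's theorem then gives $\int J(x,t)\,dx\le3^N|B_1|\,\|u(t)\|_\omega^2$. Since $I$ is finite, integration of \eqref{young} proves \eqref{I}.

\emph{Step 2: the case $T>\ell^2$.} For $\ell^2/2\le t\le\ell^2$ we have $m\le3$. By Step 1, translation in time, and the monotonicity of $\|u(t)\|$,
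\[
\ell^2\|u(t)\|^2\le C\int_{t-\ell^2}^t\|u(t')\|_\omega^2\,dt'\qquad(t\ge\ell^2).
\]
Therefore $\int_{\ell^2}^T\|u\|^2dt\le C\Ob_T(u)$. Together with Step 1 on $(0,\ell^2)$, this proves \eqref{I}.

\emph{Step 3: the remaining terms.} Let $a=2a_0$ and $w=te^{-ad^2/t}$. Then $|\partial_tw|+|\nabla w|^2/w\le Ce^{-a_0m}$. Testing \eqref{eq} with $wu$ yields
\[
\frac d{dt}\int wu^2+\int wA\nabla u\cdot\nabla u\le\int\Big(\partial_tw+\lambda\frac{|\nabla w|^2}w\Big)u^2\le C\int e^{-a_0m}u^2.
\]
Since $0\le w\le t$, integration over $(0,T)$ and \eqref{I} give \eqref{W}.
\end{proof}

From now on, $\kappa$, $a$, $d$ and $U$ are those of Lemma \ref{weighted}. Given $\mu>0$, let $\Pi=\mathbf 1_{[0,\mu]}(H)$, and decompose a solution as
\begin{equation}\label{split}
u=g+v,\qquad g=\Pi u,\qquad v=u-\Pi u.
\end{equation}
Both $g$ and $v$ are solutions. Define
\[
z(t)=H^{-1}\sinh(tH)g(0),\qquad Q_\tau=\int_0^\tau\Big(\|g\|_U^2+\|z/t\|_U^2+\|Hz\|_U^2\Big)dt.
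\]
The function $z$ is smooth in $t$ with values in the domain of $H$, and it solves the backward equation
\begin{equation}\label{z}
\partial_tz-Hz=g,\qquad z(0)=0.
\end{equation}
The next lemma bounds the interaction of $g$ and $v$ on $K$, although $\int_0^\tau\|v\|_K^2\,dt$ need not be controlled by the observation.

\begin{Lemma}\label{cross}
Let $\ell<\infty$ and $L\ell\le b$. For every $\tau>0$,
\[
\Big|\int_0^\tau\langle g,v\rangle_K\,dt\Big|\le C\,Q_\tau^{1/2}\,\Ob_\tau(v)^{1/2}+\|z(\tau)\|_U\|v(\tau)\|,
\]
with $C$ independent of $\mu$ and $\tau$. The last term can be omitted if $\tau\ge\ell^2$.
\end{Lemma}

\begin{proof}
Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set $\zeta(x,t)=\varphi(d(x)^2/t)$, and write
\[
\mathbf 1_K=\mathbf 1_K(1-\zeta)-\mathbf 1_\omega\zeta+\zeta.
\]
All three terms vanish almost everywhere outside $U$. Where $\zeta\ne1$ we have $d^2\le2t$, so the weight in \eqref{W} is at least $e^{-2a}$. By the Cauchy--Schwarz inequality and Lemma \ref{weighted}, the first two terms contribute at most $CQ_\tau^{1/2}\Ob_\tau(v)^{1/2}$.

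For the third term, differentiate $\langle\zeta z,v\rangle$, which tends to $0$ as $t\to0$. Using \eqref{z}, we obtain
\begin{equation}\label{ibp}
\int_0^\tau\langle\zeta g,v\rangle\,dt=\langle\zeta z,v\rangle\big|_{t=\tau}-\int_0^\tau\!\!\int\Big(\zeta_t\,zv+A\nabla\zeta\cdot(v\nabla z-z\nabla v)\Big)dx\,dt.
\end{equation}
The boundary term is at most $\|z(\tau)\|_U\|v(\tau)\|$ in absolute value, and it vanishes if $\tau\ge\ell^2$. The derivatives of $\zeta$ vanish outside
\[
S=\{(x,t):0<t<\tau,\ t\le d(x)^2\le2t\},
\]
and $|\zeta_t|+|\nabla\zeta|^2\le C/t$. Hence the last integral in \eqref{ibp} is bounded in absolute value by
\[
C\Big(\iint_S\big(t^{-2}z^2+t^{-1}|\nabla z|^2\big)\Big)^{1/2}\Big(\iint_S\big(v^2+t|\nabla v|^2\big)\Big)^{1/2}.
\]
The second factor is at most $C\Ob_\tau(v)^{1/2}$, by \eqref{W}.

To estimate the first factor, let $\psi=\min\{1,d/\sqrt t\}$. Then $\psi=1$ on $S$, $\psi=0$ outside $U$, and $|\nabla\psi|\le t^{-1/2}\mathbf 1_U$ almost everywhere. The identity
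\[
\int\psi^2A\nabla z\cdot\nabla z=\langle Hz,\psi^2z\rangle-2\int\psi z\,A\nabla z\cdot\nabla\psi
\]
gives $t^{-1}\int\psi^2|\nabla z|^2\le C(\|Hz\|_U^2+\|z/t\|_U^2)$. So the first factor is at most $CQ_\tau^{1/2}$.
\end{proof}

We record two more facts about the decomposition \eqref{split}. Put $f=g(1)$. The functions $g(t)$ and $v(t)$ are orthogonal, so $\langle g,v\rangle_\omega=-\langle g,v\rangle_K$. Also, $e^{2(1-t)\xi}\ge1+2(1-t)\xi$ gives $\int_0^1\|g\|^2dt\ge\|f\|^2+\E(f)$. Expanding $\Ob(g+v)$, we find
\begin{equation}\label{expand}
\Ob(u)-\|u(1)\|^2\ge\E(f)-\int_0^1\|g\|_K^2\,dt-2\Big|\int_0^1\langle g,v\rangle_K\,dt\Big|+\Ob(v)-\|v(1)\|^2.
\end{equation}
Next, the functions $e^{(1-t)\xi}-1$, $e^\xi\sinh(t\xi)/(t\xi)-1$ and $e^\xi\sinh(t\xi)$ are bounded in absolute value by $2\xi e^{2\xi}$ for $\xi\geq0$ and $0<t\le1$. Hence
\begin{equation}\label{mult}
g=f+\gamma_1(t,H)\sqrt Hf,\qquad z/t=f+\gamma_2(t,H)\sqrt Hf,\qquad Hz=\gamma_3(t,H)\sqrt Hf,
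\end{equation}
with real multipliers satisfying $|\gamma_j(t,\xi)|\le2\sqrt\mu\,e^{2\mu}\mathbf 1_{[0,\mu]}(\xi)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} We take $T=1$ and write $\delta=\delta(1)$, $\eta=\eta(1)$.

(i) Every solution satisfies $\Ob(u)\ge(1-\delta)\|u(1)\|^2$. Let $\Phi(\xi)=(e^\xi-1)/\xi$. Given $f$ with bounded spectral support, set $u(t)=e^{(1-t)H}\Phi(H)^{-1}f$. Then $\int_0^1u\,dt=f$, so
\[
\|f\|_K^2\le\int_0^1\|u\|_K^2\,dt\le\int_0^1\|u\|^2dt-(1-\delta)\|u(1)\|^2=\Big\langle\frac{\Phi(2H)-1+\delta}{\Phi(H)^2}f,f\Big\rangle.
\]
For $\xi\ge0$ we have $\Phi(\xi)\ge1$ and $\Phi(2\xi)-1\le\xi\Phi(\xi)^2$. Indeed, the latter inequality says that $e^{2\xi}-4e^\xi+3+2\xi\ge0$, and this function vanishes at $0$ and has derivative $2(e^\xi-1)^2$. Thus $\|f\|_K^2\le\E(f)+\delta\|f\|^2$. Such functions $f$ are dense in $H^1(\R^N)$, and so $\Lambda(1)\le\delta$.

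(ii) Use \eqref{split} with $\mu=\varepsilon=\eta^{1/(N+2)}$, and put $\tau=\varepsilon^2$. We take $\eta_0$ as small as is needed below. By \eqref{eta}, $\ell^2\le(2\eta)^{2/N}\le\tau/2$.

\emph{High frequencies.} Lemma \ref{classical}(a) gives
\[
e^{-\tau H/2}\mathbf 1_K(x)\le C\tau^{-N/2}\int_Ke^{-c|x-y|^2}dy\le C\eta\tau^{-N/2}=C\varepsilon^2.
\]
It also gives $(e^{-sH}h)^2\le e^{-sH}(h^2)$. Hence $\|v(t)\|_K^2\le C\varepsilon^2\|v(t-\tau/2)\|^2$ for $t\ge\tau$. The weight in \eqref{W} is at least $e^{-a}$ for $t\ge\tau/2$, and therefore
\begin{equation}\label{vK}
\int_\tau^1\|v\|_K^2\,dt\le C\varepsilon^2\,\Ob(v).
\end{equation}
Since $\|v(t)\|^2\ge(1+2\varepsilon(1-t))\|v(1)\|^2$, it follows that
\[
(1+C\varepsilon^2)\,\Ob(v)\ge\int_\tau^1\|v\|^2dt\ge\big(1-\varepsilon^2+\varepsilon(1-\varepsilon^2)^2\big)\|v(1)\|^2.
\]
For small $\eta_0$, this implies
\begin{equation}\label{gain}
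\Ob(v)-\|v(1)\|^2\ge\frac\varepsilon2\,\Ob(v).
\end{equation}

\emph{The interaction.} Let $f=g(1)$ and $P=\|f\|_K^2+\E(f)$. By \eqref{mult}, \eqref{U} and $\ell\le1$, we have $Q_\tau\le C\varepsilon^2P$ and $\|g(t)\|_K^2\le CP$ for $0<t\le1$. Apply Lemma \ref{cross} on $(0,\tau)$, and \eqref{vK} on $(\tau,1)$. This gives
\begin{equation}\label{inter}
2\Big|\int_0^1\langle g,v\rangle_K\,dt\Big|\le C\varepsilon P^{1/2}\Ob(v)^{1/2}\le\frac\varepsilon2\,\Ob(v)+C_2\varepsilon P.
\end{equation}

\emph{Low frequencies.} For $s>0$ and $0\le t\le1$, the definition of $\Lambda$ gives
\[
\|g(t)\|_K^2\le e^{2\varepsilon}\big(\Lambda(s)\|f\|^2+s\,\E(f)\big).
\]
The case $t=1$ bounds the term $\|f\|_K^2$ in $P$. Inserting this, \eqref{gain} and \eqref{inter} into \eqref{expand}, we obtain
\[
\Ob(u)-\|u(1)\|^2\ge(1-C_2\varepsilon)\E(f)-(e^{2\varepsilon}+C_2\varepsilon)\big(\Lambda(s)\|f\|^2+s\,\E(f)\big).
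\]
Take $C_0=2C_2+4$, decrease $\eta_0$ so that $C_0\eta_0^{1/(N+2)}\le1/2$, and put $s=1-C_0\varepsilon$. Since $e^{2\varepsilon}\le1+4\varepsilon$, the coefficient of $\E(f)$ is nonnegative. As $\|f\|\le\|u(1)\|$, we conclude that
\[
\Ob(u)\ge\big[1-(1+C_0\varepsilon)\Lambda(1-C_0\varepsilon)\big]\|u(1)\|^2.
\]
This is \eqref{main}.\qed

\section{Proof of Theorem \ref{T2}}\label{S4}
Let $\mathcal T=\{T>0:\Cost(T)=1/T\}$. If $T\in\mathcal T$, Theorem \ref{T1}(i) gives $\Lambda(T)=0$, that is, $M\le T$.

Conversely, let $M<\infty$ and $L\sqrt M\le b$. Test the definition of $M$ with a cutoff that equals $1$ on $B_r(x)$ and is supported in $B_{2r}(x)$. This gives $|K\cap B_r(x)|\le CMr^{N-2}$. Hence
\[
\eta(T)\le CM/T,\qquad\ell\le C\sqrt M.
\]
We may therefore apply Theorem \ref{T1}(ii) with $Cb$ in place of $b$. If $T\ge2M$ and $T\ge CM/\eta_0$, it gives $\delta(T)\le\frac32\Lambda(T/2)=0$. Thus $C'M\in\mathcal T$ for some $C'=C'(N,\lambda,b)$.

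For a solution $u$, put $D_u(T)=\Ob_T(u)-T\|u(T)\|^2$. Then $T\in\mathcal T$ if and only if $D_u(T)\ge0$ for every $u$. By continuity, $\mathcal T$ is a closed subset of $[M,\infty)$. Moreover,
\[
D_u'(T)=2T\,\E(u(T))-\|u(T)\|_K^2\ge0\qquad(T\ge M).
\]
Hence $\mathcal T=[T_*,\infty)$ with $M\le T_*\le C'M$.

This proves \eqref{threshold} when $2^N\eta(M)>\eta_0$. Otherwise, set $\varepsilon'=(2^N\eta(M))^{1/(N+2)}$ and $T=M/(1-C_0\varepsilon')$. By \eqref{eta}, $\eta(T)\le2^N\eta(M)\le\eta_0$. So \eqref{main} gives $\delta(T)\le\frac32\Lambda(M)=0$. Therefore $T_*\le T\le(1+2C_0\varepsilon')M$.\qed

\begin{Remark}\label{Hardy}
Let $N\ge3$ and let $A$ be the identity. For large $R$, let $K_R$ be the union, over $k\in\mathbb Z^N$ with $|k|\ge R$, of the balls with center $k$ and volume $|k|^{-2}$. Then $|K_R|=\infty$, the hole $K_R$ is free, and its threshold time tends to the constant in Hardy's inequality:
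\[
\lim_{R\to\infty}T_*(K_R)=\lim_{R\to\infty}M(K_R)=\frac4{(N-2)^2}.
\]
To see this, let $Q$ be the unit cube centered at $k$. The H\"older and Sobolev--Poincar\'e inequalities give $\|f\|_{K_R\cap Q}\le|k|^{-1}\|f\|_Q+C|k|^{-2/N}\|\nabla f\|_Q$. Summing squares and using Hardy's inequality, we get
\[
M(K_R)^{1/2}\le\frac{2(1+\sqrt N/R)}{N-2}+CR^{-2/N}.
\]
For nonzero $f\in C_c^\infty(\R^N\setminus\{0\})$ and $f_j=f(\cdot/j)$, convergence of Riemann sums gives $\|f_j\|_{K_R}^2/\E(f_j)\to\|f/|x|\|^2/\E(f)$. Since Hardy's constant is sharp, $M(K_R)\ge4/(N-2)^2$. Finally, $\eta(M(K_R))\le CR^{-2}$, and the claim follows from \eqref{threshold}.

We have not determined the exact value of $T_*$ for a single ball.
\end{Remark}

\section{Proof of Theorem \ref{T3}}\label{S5}
For the upper bound we take $T=1$. We must show that $n(1)\le C|K|(1+\ell^N)$. Recall that $|U|\le C|K|$.

\emph{Step 1: removing the exponential cost.} We claim that there is a closed subspace $X\subset L^2(\R^N)$, of codimension at most $C|K|\ell^N$, such that every solution $v$ with $v(0)\in X$ satisfies
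\begin{equation}\label{half}
\|v(1/2)\|^2\le C_3\,\Ob(v),
\end{equation}
where $C_3=C_3(N,\lambda,b)\ge1$.

Let $\chi=\min\{1,d\}$. Lemma \ref{weighted}, with $T=1/4$ and with $T=1/2$, gives
\begin{gather}
\|v(1/4)\|^2\le Ce^{4a\ell^2}\Ob(v),\label{quarter}\\
\|(1-\chi)v(1/2)\|^2+\int_{1/4}^{1/2}\!\!\int_{\{d\le1\}}\big(v^2+|\nabla v|^2\big)\,dx\,dt\le C\,\Ob(v).\label{edge}
\end{gather}
The bounded Lipschitz function $\chi$ vanishes outside $U$. So $w=\chi v$ takes values in $H_0^1(U)$ for $t>0$, and it is a weak solution of
\[
\partial_tw+H_Uw=-A\nabla\chi\cdot\nabla v-\dv(vA\nabla\chi).
\]
Since $|\nabla\chi|\le\mathbf 1_{\{d\le1\}}$, the energy estimate and \eqref{edge} yield
\[
\|w(1/2)-e^{-H_U/4}w(1/4)\|^2\le C\,\Ob(v).
\]
Let $X$ consist of the data $v(0)$ for which $w(1/4)$ is orthogonal to all eigenfunctions of $H_U$ with eigenvalue at most $8a\ell^2$. By Lemma \ref{classical}(c), its codimension is at most $C|K|\ell^N$. For $v(0)\in X$, \eqref{quarter} gives
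\[
\|e^{-H_U/4}w(1/4)\|^2\le e^{-4a\ell^2}\|v(1/4)\|^2\le C\,\Ob(v).
\]
The last two estimates and \eqref{edge} prove \eqref{half}.

\emph{Step 2: reaching the constant $1$.} Use \eqref{split} with the fixed value $\mu=\log(2C_3)$, and put $f=g(1)$. We require that $v(0)\in X$. Then
\[
\|v(1)\|^2\le e^{-\mu}\|v(1/2)\|^2\le\tfrac12\Ob(v).
\]
Lemma \ref{cross} with $\tau=1$ now gives
\[
2\Big|\int_0^1\langle g,v\rangle_K\,dt\Big|\le\tfrac12\Ob(v)+C\big(Q_1+\|z(1)\|_U^2\big).
\]
Since $\int_0^1\|g\|_K^2\,dt\le Q_1$, we deduce from \eqref{expand} and \eqref{mult} that
\begin{equation}\label{count}
\Ob(u)-\|u(1)\|^2\ge\E(f)-C_4\|f\|_U^2-\langle\mathcal R\sqrt Hf,\sqrt Hf\rangle,
\end{equation}
where $\mathcal R$ is the nonnegative operator
\[
\mathcal R=C_4\Big(\gamma_2(1,H)\mathbf 1_U\gamma_2(1,H)+\sum_{j=1}^3\int_0^1\gamma_j(t,H)\mathbf 1_U\gamma_j(t,H)\,dt\Big).
\]
We have $|\gamma_j(t,\xi)|\le Ce^{-\xi}$, so Lemma \ref{classical}(c) gives $\operatorname{tr}\mathcal R\le C|K|$. Hence $\mathcal R$ has at most $C|K|$ eigenvalues greater than $1/2$. We require $\sqrt Hf$ to be orthogonal to the corresponding eigenfunctions. We also require $f$ to be orthogonal to the negative spectral subspace of $H-2C_4\mathbf 1_U$. By Lemma \ref{classical}(d), this subspace has dimension at most $C|K|$.

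Under these conditions, each of the two subtracted terms in \eqref{count} is at most $\E(f)/2$. Thus $\|u(1)\|^2\le\Ob(u)$. The maps from $u_0$ to $v(0)$, $f$ and $\sqrt Hf$ are bounded and linear. So we have imposed at most $C|K|(1+\ell^N)$ continuous linear conditions on $u_0$, which proves the upper bound.

\emph{Step 3: the lower bound.} This step is valid for every $N\geq1$ and every hole containing a ball $B_R(x_0)$. Let $T>0$ and $\mu=R^2/(32\lambda T^2)$. Let $Y$ be spanned by the Dirichlet eigenfunctions of $-\Delta$ in $B_{R/2}(x_0)$ with eigenvalue at most $\mu/\lambda$, extended by zero. By Weyl's law and scaling, $\dim Y\ge c(R^2/T)^N$ when $T\le cR^2$, with $c=c(N,\lambda)$.

For $u_0\in Y$ we have $\E(u_0)\le\mu\|u_0\|^2$. Jensen's inequality for the spectral measure, and Lemma \ref{classical}(b), give
\[
\|u(T)\|^2\ge e^{-2\mu T}\|u_0\|^2=e^{-\frac{R^2}{16\lambda T}}\|u_0\|^2,\qquad\Ob_T(u)\le Te^{-\frac{R^2}{8\lambda T}}\|u_0\|^2.
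\]
Thus $T\|u(T)\|^2>\Ob_T(u)$ for every nonzero $u_0\in Y$, and $n(T)\ge\dim Y$. The same estimates show that
\begin{equation}\label{lower}
\Cost(T)\ge T^{-1}e^{R^2/(16\lambda T)}\qquad(0<T\le cR^2).
\end{equation}
This completes the proof.\qed

\section{Proofs of the corollaries}\label{S6}
\noindent\textbf{Proof of Corollary \ref{C1}.}
In both cases $\ell<\infty$, so $\Cost(T)<\infty$ by Lemma \ref{weighted}. Let $\mathcal Y$ be the closure in $L^2(\omega\times(0,T))$ of the restrictions of solutions. The map $u\mapsto u(T)$ extends to an operator $\mathcal S:\mathcal Y\to L^2(\R^N)$ of norm $\Cost(T)^{1/2}$. Put $F(t)=-(\mathcal S^*y_0)(T-t)$, extended by zero on $K$. For every $u_0$,
\[
\langle y(T),u_0\rangle=\langle y_0,u(T)\rangle+\int_0^T\langle F(t),u(T-t)\rangle\,dt=0.
\]
So $y(T)=0$, and the first assertion follows from Theorem \ref{T2}.

The spectral subspace of $\mathcal S^*\mathcal S$ for $(1/T,\infty)$ has dimension at most $n(T)$. Otherwise, by density, there would be a space of solutions of dimension $n(T)+1$ whose nonzero elements satisfy $T\|u(T)\|^2>\Ob_T(u)$, contrary to the definition of $n(T)$. The corresponding spectral subspace of $\mathcal S\mathcal S^*$ has the same dimension. On its orthogonal complement, $\|\mathcal S^*y_0\|^2\le\|y_0\|^2/T$.\qed

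\medskip
\noindent\textbf{Proof of Corollary \ref{C2}.}
Let $e(\beta)=-\inf\operatorname{spec}(-\Delta-\beta\mathbf 1_K)$, so that $\Lambda(s)=s\,e(1/s)$. Simon's weak coupling asymptotics \cite{Sim} state that, as $\beta\downarrow0$,
\[
e(\beta)\sim\beta^2|K|^2/4\quad(N=1),\qquad\log e(\beta)\sim-4\pi/(\beta|K|)\quad(N=2).
\]
Since $\eta(T)\to0$ as $T\to\infty$, Theorem \ref{T1} shows that $\delta(T)$ has the asserted asymptotics. So does $T\Cost(T)-1=\delta(T)/(1-\delta(T))$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C3}.}
Let $Q$ be a cube of side $a_\sigma$ with vertices in $a_\sigma\mathbb Z^N$, and let $p$ be its center. The squared distance from $p+y\in Q$ to the lattice is $\sum_j(a_\sigma/2-|y_j|)^2$. With $|y|_1=\sum_j|y_j|$, it follows that
\[
p+y\in K\iff a_\sigma|y|_1-|y|^2\le r\sigma+\sigma^2/4.
\]
Since $|y|^2\le a_\sigma|y|_1/2$, this condition forces $|y|_1\le\sqrt N\sigma$. For small $\sigma$, the set $K\cap Q$ therefore lies between two sets of the form $\{p+y:|y|_1\le(1+o(1))\sqrt N\sigma/2\}$. Hence
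\[
\nu:=\frac{|K\cap Q|}{|Q|}=\frac{1+o(1)}{N!}\Big(\frac{N\sigma}{2r}\Big)^N.
\]
Counting the cubes that meet a ball gives $\eta(\rho^2)\le C(N)(\sigma/\rho+\sigma/r)^N$. Thus $\ell\le C(N)\sigma$ when $\sigma/r$ is small, and the upper bound in \eqref{lat2} follows from \eqref{W}. The point $p$ is at distance $r+\sigma/2$ from the lattice, so $B_{\sigma/2}(p)\subset K$. The lower bound in \eqref{lat2} follows from \eqref{lower} and $\Cost(T)\ge1/T$.

Now fix $T$. Test $\Lambda(T)$ with $f(\cdot/j)$, where $0\ne f\in C_c^\infty$, and let $j\to\infty$. By periodicity, $\Lambda(T)\ge\nu$. Choose $q>2$ such that $H^1(Q)$ embeds in $L^q(Q)$. Subtracting the mean of $f$ on $Q$, and using the H\"older and Sobolev--Poincar\'e inequalities, we obtain
\[
\|f\|_{K\cap Q}\le\nu^{1/2}\|f\|_Q+C(N,r)\,|K\cap Q|^{\frac12-\frac1q}\|\nabla f\|_Q.
\]
Summing over the cubes, we find that, for every $\beta>0$,
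\[
\|f\|_K^2\le(1+\beta)\nu\|f\|^2+(1+\beta^{-1})\,o(1)\,\E(f),
\]
where $o(1)\to0$ as $\sigma\to0$, uniformly in $f$. Hence $\Lambda(T/2)\le(1+o(1))\nu$. Since $\eta(T)\to0$, Theorem \ref{T1} gives $\delta(T)=(1+o(1))\nu$, which proves \eqref{lat1}.\qed

\end{document}
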